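# Two-Player Combinatorial Bandits with Product-Gaussian Rewards: A Minimax Theorem for Playout Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In real-time strategy games, two players choose simultaneously among exponentially many actions, and each can afford only a limited number of playouts. Sampling strategies for this situation are designed for the one-player *Combinatorial Multi-armed Bandit* (CMAB), and are then compared by playing against each other. We solve this game between sampling strategies for one simultaneous move, when the reward is Gaussian and its covariance is a product of one known kernel per player. The kernels, legality constraints and budgets are otherwise arbitrary. In the limit of many units, with free computation and budgets taken up to constant factors, the value is $\max\min\,(As-Br)$. Here $A$ and $B$ are the rewards of strategies for two separate one-player CMABs, and $r$ and $s$ measure how well the opponent's budget can predict them. A bounded number of calls to one-player procedures attains the value to any fixed accuracy. For kernels with an additive and an unstructured part, we compute the value for all superlinear budgets and show that a form of two-phase naïve sampling supplies the procedures.

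## 1. Introduction

A program that plays a real-time strategy (RTS) game must give orders to many units at once, and can simulate only a tiny fraction of the possible combinations. Ontañón (2017) modeled this decision as a CMAB and addressed it with *naïve sampling*. The regret bounds in that work concern one player and budgets larger than the number of actions. Its tournaments concern two players, both with small budgets. These tournaments raise a question that the bounds do not address: how well can a player with $T$ playouts do against every opponent with $T'$ playouts?

Good one-player sampling is not enough. The opponent has the same simulator, and may use it to predict the chosen action and find a reply. Classical game theory does not settle the question either, since neither player may be able to find an equilibrium.

This paper answers the question for one simultaneous move with a Gaussian reward whose covariance factors across the players. The results are asymptotic in the number of units, and they count playouts rather than computation. The contributions are:

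1. A formula for the value of the game between any two budgets, taken up to constant factors, in terms of one-player quantities only.
2. A self-play strategy that approaches this value against every opponent whose budget has the given order.
3. An explicit solution of a model in which the naïve assumption holds only in part. It gives the least possible loss against a perfect opponent at every exponential growth rate of the budget.

When both players know the whole reward table, the formula reduces to the convex Gaussian min-max theorem (Gordon, 1985; Thrampoulidis, Oymak, & Hassibi, 2015). The new point is that the players still decouple when they see only part of the table, even if one sees far more than the other.

Section 2 gives background and Section 3 defines the problem. Section 4 presents the formula and the strategy, and Section 5 applies them to naïve sampling. Related work and conclusions follow. The proofs are in Appendix A.

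## 2. Background

### 2.1 Simultaneous Moves in RTS Games

A player with $n$ units and $K$ actions per unit has up to $K^n$ player-actions. The two players, *max* and *min*, may act in the same cycle. A search that lets one of them move first can misjudge such a position, because optimal simultaneous play generally requires randomization.

### 2.2 CMABs and Naïve Sampling

A CMAB has one variable per unit, and an assignment to all variables is a *macro-arm*. A *playout* returns a noisy reward for one legal macro-arm. The *naïve assumption* says that the reward is close to a sum of one term per unit. Naïve sampling keeps a marginal average for each unit-action (the *local MABs*), uses these averages to propose macro-arms, and compares the proposals (the *global MAB*). Two-phase variants, including LSI (Shleyfman, Komenda, & Domshlak, 2014), propose first and compare afterwards.

## 3. Two-Player Combinatorial Multi-armed Bandits

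For each $n$, a *two-player CMAB* consists of the following, where $\Lambda>0$ and $\sigma\ge0$ are fixed.

- Sets $\mathcal X$ and $\mathcal Y$ of legal macro-arms for *max* and *min*, each of size at most $e^{\Lambda n}$.
- Positive semidefinite kernels $\kappa$ on $\mathcal X$ and $\kappa'$ on $\mathcal Y$, with diagonal entries at most 1. Both players know them.
- An unknown centered Gaussian reward $\mu$, paid by *min* to *max*, with
$$\mathbb E\,\mu(x,y)\mu(\tilde x,\tilde y)=\kappa(x,\tilde x)\,\kappa'(y,\tilde y)/n .$$
- A simulator. A playout at $(x,y)$ returns $\mu(x,y)$ plus independent $N(0,\sigma^2/n)$ noise.

The factor $1/n$ keeps the expected largest reward bounded. The model includes every covariance that is a product over units, such as an exponential of the Hamming distance.

We identify macro-arms with vectors in a Euclidean unit ball, so that the kernels become inner products. Then
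$$\mu(x,y)=x^\top Gy/\sqrt n,$$
where $G$ has independent standard Gaussian entries.

A *budget* is a sequence $T=(T_n)$ with $T_n\ge1$. A *procedure of order $T$* is a sequence of randomized adaptive algorithms that run at most $CT_n$ playouts, for some constant $C$. Computation is unrestricted. A *strategy* is a procedure that outputs a macro-arm.

Player *max* uses a strategy of order $T$, and *min* uses one of order $T'$. Each runs private playouts at pairs $(x,y)$ of their choice, and then both outputs are played. We write $S_n=\min(T_n,T'_n)$.

To avoid assuming that limits exist, we fix a free ultrafilter on the integers and write $\lim$ for the limit along it. This is the ordinary limit whenever the latter exists.

## 4. Self-Play Sampling for Two-Player CMABs

### 4.1 Gain and Exposure

The *one-player CMAB* of *max* has reward $R_g(x)=\langle g,x\rangle/\sqrt n$ and the same playout noise. The unknown vector $g$ is standard Gaussian, and we call it the *field*. A *record* of a procedure is any function of its coins, queries and replies. Separate procedures have independent coins and noise.

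A one-player strategy with output $x$ has two characteristics:

- Its *gain* is $\lim\mathbb E R_g(x)$.
- Its *exposure* is $\sup_{\mathcal F}\lim\big(\mathbb E\|\mathbb E[x\mid\mathcal F]\|^2\big)^{1/2}$. The supremum is over records $\mathcal F$ of separate procedures of order $T'$ on the same field.

Thus exposure is the size of the part of the move that the opponent's budget can predict.

Let $\mathcal P$ be the closure of the set of $(A,r)\in[0,\infty)\times[0,1]$ for which some strategy of order $T$ has gain at least $A$ and exposure at most $r$. This set contains $(0,1)$. It is compact because gains are at most $\sqrt{2\Lambda}$, and it is convex because two strategies can be mixed with a coin. Define $\mathcal P'$ for *min* in the same way, using $\mathcal Y$ and exchanging $T$ with $T'$.

### 4.2 The Value

**Theorem 1.** *For any two-player CMAB as in Section 3 and any budgets $T,T'$, let*
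$$V=\max_{(A,r)\in\mathcal P}\ \min_{(B,s)\in\mathcal P'}\ (As-Br).\tag{1}$$
*For every $\varepsilon>0$, max has a strategy of order $T$ with $\lim\mathbb E\mu(x,y)\ge V-\varepsilon$ against every strategy of order $T'$. Likewise, min has a strategy of order $T'$ with $\lim\mathbb E\mu(x,y)\le V+\varepsilon$ against every strategy of order $T$. Each calls one-player procedures a number of times that is bounded in terms of $\varepsilon$ and $\Lambda$ (proof in Appendix A).*

Intuitively, *max* can optimize only against the predictable part of the opponent's move. That part has size $s$, so optimizing against it earns $As$. In the same way, *min* earns $Br$. The theorem says that no other use of the simulator improves on this. The constant in a player's budget may depend on $\varepsilon$, but it does not depend on the opponent's constant.

**Proposition 2.** *Suppose that $r>0$ on $\mathcal P$ and $s>0$ on $\mathcal P'$. Let $\Gamma=\max_{\mathcal P}A/r$ and $\Gamma'=\max_{\mathcal P'}B/s$. Then $V$ has the sign of $\Gamma-\Gamma'$ (proof in Appendix A).*

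At a common budget, $\Gamma$ does not depend on the opponent's kernel. One rating per player therefore decides who is favored in every pairing.

### 4.3 The Strategy

The strategy uses inexpensive forecasts of what each player would do. A *$\delta$-forecaster* for a one-player strategy $x$ of *max* is a separate procedure of order $S$ on the same field. It outputs a number $a$ and an average $u$ of a bounded number of macro-arms, such that
$$\lim\mathbb E\Big(\|\mathbb E[x\mid\mathcal F]-u\|^2+\big(\mathbb E[R_g(x)\mid\mathcal F]-a\big)^2\Big)\le\delta^2.\tag{2}$$
This must hold whenever $\mathcal F$ contains $(u,a)$ and is a record of an order-$T'$ procedure that includes this run of the forecaster. In words, further playouts by the opponent cannot improve the forecast by much. Forecasters for *min* are defined symmetrically. Lemma 4 shows that forecasters always exist.

Algorithm 1 takes a one-player strategy and a forecaster for each side, together with parameters $\varepsilon,L,\eta$. Appendix A specifies them. It uses the following notation:

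- $N_t$ is a finite $\eta$-net of the unit sphere of $\mathbb R^{t+1}$, with coordinates indexed from 0.
- $z(c)=\sum_jc_jz_j$ and $z'(c)=\sum_jc_jz'_j$.
- $\Pi_t$ and $\Pi'_t$ are the orthogonal projections onto the spans of $e_1,\dots,e_t$ and $e'_1,\dots,e'_t$.
- $z_0,z_0',\omega_t,\omega'_t$ are standard Gaussian vectors that the algorithm draws itself.

**Algorithm 1: Self-play sampling, for *max*.**

1. Run the forecaster of *min* on $z'_0$, obtaining a vector $v_1$.
2. For $t=1,\dots,L$:
   - (a) Let $b=(I-\Pi'_{t-1})v_t$. If $\|b\|\ge\eta$, set $e'_t=b/\|b\|$ and $z_t=(I-\Pi_{t-1})Ge'_t+\Pi_{t-1}\omega_t$. Otherwise set $e'_t=0$ and $z_t=\omega_t$.
   - (b) Normalize $(\varepsilon,\langle e'_1,v_t\rangle,\dots,\langle e'_t,v_t\rangle)$ and round it to $c_t\in N_t$. Run the forecaster of *max* on $z(c_t)$, obtaining $u_t$.
   - (c) Let $b=(I-\Pi_{t-1})u_t$. If $\|b\|\ge\eta$, set $e_t=b/\|b\|$ and $z'_t=-(I-\Pi'_t)G^\top e_t+\Pi'_t\omega'_t$. Otherwise set $e_t=0$ and $z'_t=\omega'_t$.
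   - (d) Normalize $(\varepsilon,\langle e_1,u_t\rangle,\dots,\langle e_t,u_t\rangle)$ and round it to $c'_t\in N_t$. Run the forecaster of *min* on $z'(c'_t)$, obtaining $v_{t+1}$.
3. Run the one-player strategy of *max* on $z(c_L)$ and play its output.

The fields are never computed in full. A playout on one of them is assembled from a bounded number of real playouts. Each side faces the other side's latest forecast, and the projections remove the bias created by the way earlier forecasts were selected.

## 5. Naïve Sampling When the Naïve Assumption Holds in Part

Let $\mathcal X=\mathcal Y=\{1,\dots,K\}^n$, with $K\ge2$ fixed, and let
$$\kappa(x,\tilde x)=\kappa'(x,\tilde x)=w_0+w_1\frac{|\{i:x_i=\tilde x_i\}|}{n}+w_2\mathbf 1\{x=\tilde x\}.\tag{3}$$
The weights are fixed, nonnegative and sum to 1, with $w_1>0$. Against a fixed opponent, the reward is an additive function plus an independent term for every macro-arm. The naïve assumption is exact for each player when $w_2=0$.

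Let $Z$ be a standard Gaussian vector in $\mathbb R^K$ with its coordinate mean subtracted. A *local policy* $\pi$ maps $Z$ to a probability vector on the unit-actions, with $\mathbb E\langle Z,\pi(Z)\rangle\ge0$. Let $H(\pi)$ be the expected entropy of $\pi(Z)$ in nats, and put
$$A_\tau(\pi)=\sqrt{w_1}\,\mathbb E\langle Z,\pi(Z)\rangle+\sqrt{2w_2\min\{\tau,H(\pi)\}},\qquad r(\pi)=\sqrt{w_0+w_1\mathbb E\|\pi(Z)\|^2}.$$

**Proposition 3.** *For the kernels (3), suppose that $T_n,T'_n\ge n$, $(\ln T_n)/n\to\tau$ and $(\ln T'_n)/n\to\tau'$, with $\tau,\tau'\in[0,\infty]$. Then $V$ equals*
$$V(\tau,\tau')=\sup_\pi\inf_{\pi'}\big[A_\tau(\pi)\,r(\pi')-A_{\tau'}(\pi')\,r(\pi)\big].$$
*If also $T_n/n\to\infty$ and $T'_n/n\to\infty$, then the upper and lower values of the game with at most $T_n$ and $T'_n$ playouts both converge to $V(\tau,\tau')$ in the ordinary sense (proof in Appendix A).*

The one-player strategy in the proof is a form of two-phase naïve sampling. The local MABs estimate the additive part, $\pi$ turns these estimates into proposals, and the global MAB selects the proposal with the best residual reward. The two terms of $A_\tau$ are the contributions of the two kinds of MAB.

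Three consequences follow.

- By symmetry, $V(0,0)=0$. So $O(n)$ playouts hold an opponent with $e^{o(n)}$ playouts to an arbitrarily small advantage, however large $w_2$ is.
- An opponent with $\tau'=\infty$ can learn the whole table. So $-V(\tau,\infty)$ is the least possible loss against a perfect opponent, the two-player counterpart of simple regret.
- For $\tau=0$, it suffices to consider the pointwise maximizers of $t\langle Z,\pi\rangle-\|\pi\|^2/2$ for $t\ge0$, since these trace the best trade-off between gain and exposure. Each unit then projects its scaled marginal averages onto the probability simplex.

For comparison, take $w_2=0$ and suppose that *max* plays the exact best reply to a uniformly random opponent, as idealized plain Monte Carlo search would. The opponent's mean vector $\bar y$ has norm $s_0=\sqrt{w_0+w_1/K}<1$. Every $y-\bar y$ is orthogonal to $\bar y$, so the vectors $G(y-\bar y)$ are independent of that reply. Against a perfect opponent, the expected reward is therefore $-(1-s_0)\sqrt{w_1}\,\mathbb E\max_kZ(k)$. Algorithm 1 makes this constant loss arbitrarily small with $O(n)$ playouts.

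## 6. Related Work

Ontañón (2017) and Shleyfman et al. (2014) developed CMAB strategies for RTS games. Recent work on search over joint actions treats cooperating agents (Tang, Zhang, Imani, & Lan, 2026). For simultaneous moves, Kovařík and Lisý (2015) prove that variants of Monte Carlo Tree Search converge in a fixed game as the budget grows. These results do not give the value of play between bounded budgets.

Solving a game through repeated one-player optimization is the idea of the double oracle method (McMahan, Gordon, & Blum, 2003). In the worst case, an $N\times N$ game needs about $\sqrt N$ steps even with exact best-response oracles (Hazan & Koren, 2016). For our random games, a bounded number of calls to budgeted procedures suffices.

The closest result is the convex Gaussian min-max theorem (Gordon, 1985; Thrampoulidis et al., 2015). On fixed compact convex sets, it replaces $u^\top Gv$ by $\|v\|\langle g,u\rangle+\|u\|\langle g',v\rangle$. It does not apply directly here, because the moves a player can find depend on $G$. With unequal budgets, the norm of a move must also be replaced by its exposure.

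Algorithmic limits for one-player Gaussian optimization have been studied for message passing (El Alaoui, Montanari, & Sellke, 2021), Lipschitz algorithms (Huang & Sellke, 2022) and gradient methods (Benning & Döring, 2026). We know of no earlier two-player formula for arbitrary query algorithms.

Several tools in the proof are borrowed. The Gaussian conditioning behind Algorithm 1 follows Bolthausen (2014). Analyzing a convex problem by showing that such an iteration converges follows Bayati and Montanari (2012). The rotation in Lemma 5 adapts the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986). Choosing a record that nearly maximizes energy or information is the increment argument of regularity lemmas (Tao, 2006).

## 7. Conclusions

For one simultaneous move with product-Gaussian rewards, the game between sampling strategies reduces to two one-player CMABs. A strategy matters only through its gain and its exposure, and self-play turns good one-player procedures into a nearly optimal player.

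The reduction has limits. It does not compute $\mathcal P$ for a general kernel, its constants may be large, and its forecasters may be expensive to compute. Extending it to other covariances and to trees with several moves remains open.

## Appendix A

We first analyze the one-player problem and then prove the stated results. By the size bound, $\mathbb E\max_xR_g(x)^2$ and $\mathbb E\max_{x,y}\mu(x,y)^2$ are bounded uniformly in $n$.

We will use two simulation facts.

- **Linear combinations.** A combination of boundedly many rewards, with bounded known coefficients, can be observed with exactly $N(0,\sigma^2/n)$ noise using boundedly many playouts. Repeat each playout enough times, and then add noise.
- **Correlated fields.** Let $g=z(c)$, where the $z_j$ are independent fields and $c$ is a fixed unit vector. A procedure on $g$ can simulate playouts on all the $z_j$. It draws the vectors $z_j-c_jg$, which are jointly independent of $g$, as its own coins. So a record involving several such fields is a record of the same order for each one.

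### A.1 Analysis of the One-Player CMAB

The lemmas are stated for *max* and hold symmetrically for *min*.

**Lemma 4.** *Every strategy of order $T$ has a $\delta$-forecaster, for every $\delta>0$.*

*Proof.* Write $W=(x,R_g(x))$. Along the ultrafilter, either $T_n\le T'_n$ or $T'_n\le T_n$.

In the first case, run $k$ independent copies of the strategy and play out each result once. Let $u$ and $a$ be the averages of the results and of the replies. Then $(u,a)$ is within $O(k^{-1/2})$ of $\mathbb E[W\mid g]$ in $L^2$. Since $\mathbb E[W\mid\mathcal F]=\mathbb E[\mathbb E[W\mid g]\mid\mathcal F]$, Jensen's inequality gives (2) for large $k$.

In the second case, choose an order-$T'$ record $\mathcal F_*$ for which $\lim\mathbb E\|\mathbb E[W\mid\mathcal F_*]\|^2$ is within $\delta^2/4$ of its supremum. The forecaster produces $\mathcal F_*$ and sets $a=\mathbb E[R_g(x)\mid\mathcal F_*]$. It lets $u$ be the average of $k$ draws from the law of $x$ given $\mathcal F_*$.

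For $\mathcal F$ as in (2), the pair $(\mathcal F,\mathcal F_*)$ is also an order-$T'$ record. By Pythagoras, the limiting $L^2$ distance between $\mathbb E[W\mid\mathcal F,\mathcal F_*]$ and $\mathbb E[W\mid\mathcal F_*]$ is at most $\delta/2$. The former is thus within $\delta/2+k^{-1/2}$ of $(u,a)$. Conditioning on $\mathcal F$ gives (2) for large $k$. ∎

Below, $O_1(t)$ denotes a random variable whose absolute value has limiting expectation at most $Ct$. The constant depends only on $p,\Lambda,\sigma$.

**Lemma 5.** *Let $p>0$, and let $(A,r)$ maximize $pA-r^2/2$ on $\mathcal P$. For small $\delta$, let $x$ be a strategy of order $T$ with gain at least $A-\delta$ and exposure at most $r+\delta$. Let $(u,a)$ be the output of a $\delta$-forecaster for it.*

*(a) Let $\mathcal F$ contain $(u,a)$ and be a record of an order-$S$ procedure that includes this forecast. For any order-$T$ strategy $\tilde x$ that continues that procedure,*
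$$\mathbb E\big[pR_g(\tilde x)-\langle u,\tilde x\rangle\mid\mathcal F\big]\le pa-\|u\|^2+O_1(\delta^{1/2}).$$

*(b) We have $a=A+O_1(\delta^{1/8})$ and $\|u\|^2=r^2+O_1(\delta^{1/8})$.*

*(c) If $u,\tilde u$ come from separate runs of the forecaster on $z(c),z(\tilde c)$, for fixed unit vectors $c,\tilde c$ and independent fields $z_j$, then*
$$\|u-\tilde u\|^2\le pA\|c-\tilde c\|^2+O_1(\delta^{1/8}).$$

*Proof.* Put $\Phi(p)=pA-r^2/2$ and $J=pa-\|u\|^2/2$. Every strategy of order $T$ satisfies
$$p\cdot\text{gain}-\text{exposure}^2/2\le\Phi(p).\tag{4}$$
This includes strategies with negative gain, since running one on a self-generated field gives gain 0 and no larger exposure.

By (2), the gain of $x$ is within $\delta$ of $\lim\mathbb Ea$. Its exposure is within $\delta$ of $\lim(\mathbb E\|u\|^2)^{1/2}$, because any record can be enlarged to contain a forecast. Hence $\lim\mathbb EJ=\Phi(p)+O(\delta)$.

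(a) Let $x_\theta$ play $\tilde x$ with probability $\theta$ and $x$ otherwise. Take a record $\mathcal F'$ of any separate order-$T'$ procedure, enlarged to contain its own forecast $(u',a')$. Applying (2) to the record $(u,a,u',a')$ shows that $u$ and $u'$ are within $2\delta$ in $L^2$. Therefore
$$\begin{aligned}\lim\mathbb E\|\mathbb E[x_\theta\mid\mathcal F']\|^2&\le\lim\mathbb E\|u'+\theta(\mathbb E[\tilde x\mid\mathcal F']-u')\|^2+O(\delta)\\&\le\lim\mathbb E\big[\|u\|^2+2\theta\langle u,\tilde x-u\rangle\big]+4\theta^2+O(\delta).\end{aligned}$$
The gain of $x_\theta$ is $\lim\mathbb E[a+\theta(R_g(\tilde x)-a)]+O(\delta)$. Define
$$D=\mathbb E\big[p(R_g(\tilde x)-a)-\langle u,\tilde x-u\rangle\mid\mathcal F\big].$$
Applying (4) to $x_\theta$ gives $\theta\lim\mathbb ED\le2\theta^2+O(\delta)$. With $\theta=\sqrt\delta$, we get $\lim\mathbb ED\le O(\sqrt\delta)$.

Now apply this bound to the strategy that continues as $\tilde x$ when $D>0$, and otherwise makes a fresh run of $x$. By (2), the second branch contributes $O(\delta)$. Thus $\lim\mathbb ED_+=O(\sqrt\delta)$, which is (a).

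(b) Let $\tilde x$ be any order-$T$ strategy, with $\delta$-forecast $(\tilde u,\tilde a)$. Run both on $\tilde g=\gamma g+\sqrt{1-\gamma^2}\,g'$, where $g'$ is an independent field. The vector $g-\gamma\tilde g$ is independent of $\tilde x$, so $R_g(\tilde x)-\gamma R_{\tilde g}(\tilde x)\to0$ in $L^2$. Apply (a) with $\mathcal F=(u,a,\tilde u,\tilde a)$, and apply (2) on the field $\tilde g$. This gives
$$p\gamma\tilde a-\langle u,\tilde u\rangle\le pa-\|u\|^2+O_1(\sqrt\delta).\tag{5}$$
Since $2\langle u,\tilde u\rangle\le\|u\|^2+\|\tilde u\|^2$, it follows that
$$p\gamma\tilde a-\|\tilde u\|^2/2\le J+O_1(\sqrt\delta).\tag{6}$$

Run the forecaster of $x$ separately on the fields
$$g_j=\cos\Big(\frac{j\pi}{2m}\Big)g+\sin\Big(\frac{j\pi}{2m}\Big)g',\qquad j=0,\dots,m,$$
and let $J_j$ be the resulting values of $J$. Consecutive fields have correlation $1-O(m^{-2})$. Summing (6) gives $J_0-J_m\le O_1(m\sqrt\delta+1/m)$. The variables $J_0$ and $J_m$ are independent and identically distributed, so $\mathbb E|J-\mathbb EJ|\le2\mathbb E(J_0-J_m)_+$. Taking $m=\lceil\delta^{-1/4}\rceil$ yields
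$$J=\Phi(p)+O_1(\delta^{1/4}).\tag{7}$$

Next let $k=1\pm h$, with $h=\delta^{1/8}$. By first-order optimality on the convex set $\mathcal P$, every $(A_1,r_1)\in\mathcal P$ has $p(A_1-A)\le r(r_1-r)$. Maximizing over $r_1$ gives
$$\Phi(kp)\le kpA-r^2/2+h^2/2.$$
Apply (6) and (7) with parameter $kp$ to a strategy that is nearly optimal for that parameter. Take $\gamma=1$, with our $x$ in the role of $\tilde x$. We obtain
$$kpa-\|u\|^2/2\le\Phi(kp)+O_1(\delta^{1/4}).$$
Subtracting (7) gives $\pm hp(a-A)\le h^2/2+O_1(\delta^{1/4})$. This proves the claim for $a$, and (7) then proves it for $\|u\|^2$.

(c) Add (5) to the same inequality with the two runs exchanged. The result is
$$\|u-\tilde u\|^2\le p(1-\gamma)(a+\tilde a)+O_1(\sqrt\delta).$$
Now use (b) and $2(1-\gamma)=\|c-\tilde c\|^2$. ∎

### A.2 Proof of Theorem 1

It suffices to guarantee $V-O(\varepsilon)$ for *max*, with a constant depending only on $\Lambda$. Replacing $G$ by $-G^\top$ then gives the claim for *min*, since the maximum and minimum in (1) can be exchanged.

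**Step 1: Parameters.** Let $0<\varepsilon<1$, and write $\hat r=\sqrt{r^2+\varepsilon^2}$ and $\hat s=\sqrt{s^2+\varepsilon^2}$. The function
$$A\hat s-B\hat r-\varepsilon r^2/2+\varepsilon s^2/2$$
is concave on $\mathcal P$ and convex on $\mathcal P'$, and it is within $O(\varepsilon)$ of $As-Br$. Fix a saddle point $(A,r),(B,s)$. Then
$$A\hat s-B\hat r\ge V-O(\varepsilon).\tag{8}$$
Put
$$\alpha=A/\hat s,\qquad\beta=B/\hat r,\qquad p=\frac{\hat s}{\beta+\varepsilon},\qquad p'=\frac{\hat r}{\alpha+\varepsilon}.$$
For every $r_1$ we have $B\hat r_1\le B\hat r+\beta(r_1^2-r^2)/2$, with equality at $r_1=r$. Hence $(A,r)$ also maximizes $pA_1-r_1^2/2$ on $\mathcal P$. Similarly, $(B,s)$ maximizes $p'B_1-s_1^2/2$ on $\mathcal P'$.

Give Algorithm 1 strategies and $\delta$-forecasters as in Lemma 5, for $p$ and $p'$. Let
$$\vartheta=\frac{\alpha\beta}{(\alpha+\varepsilon)(\beta+\varepsilon)}<1,$$
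and choose $L$ with $2\alpha\vartheta^{(L-1)/2}\le\varepsilon$. Since $\alpha,\beta\le\sqrt{2\Lambda}/\varepsilon$, we can choose $L$ in terms of $\varepsilon$ and $\Lambda$ alone.

Call an error *negligible* if its limiting expected absolute value can be made arbitrarily small, uniformly over opponents, by choosing first $\eta$ and then $\delta$. We write $\approx$ and $\lesssim$ for relations that hold up to such errors. In particular, errors from Lemma 5 remain negligible when summed over all points of the nets.

**Step 2: Cost and distribution.** Every normalization in steps (a) and (c) divides by at least $\eta$. So each $e_t$ and $e'_t$ is a bounded combination of boundedly many macro-arms. A playout on any field therefore costs boundedly many real playouts, and the algorithm has order $T$.

Attach independent coins and noise to every possible subroutine call, one for each side, round and net point, including the final call. For the analysis, imagine that all these calls are made. The algorithm uses only those it selects.

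Put $G_t=(I-\Pi_t)G(I-\Pi'_t)$. Then
$$G_{t-1}=(I-\Pi_{t-1})Ge'_te_t'^\top+e_te_t^\top G(I-\Pi'_t)+G_t.$$
Condition on the attached coins and noise. Suppose inductively that, given the earlier fields, $G_{t-1}$ is standard Gaussian on its subspace of matrices. The three terms are its projections onto orthogonal subspaces. The first subspace is determined by the earlier fields, and the other two by those fields and $z_t$. Hence $z_t$, and then $z'_t$, is standard Gaussian and independent of what precedes it, and the hypothesis passes to $G_t$.

It follows that
$$G=\sum_{t=1}^L\Big[(I-\Pi_{t-1})z_te_t'^\top-e_tz_t'^\top(I-\Pi'_t)\Big]+(I-\Pi_L)\tilde G(I-\Pi'_L).\tag{9}$$
Here all the $z_t,z'_t$ and the matrix $\tilde G$ are independent and standard Gaussian. They are also independent of the attached coins and noise.

Both $\mathbb E\|\Pi_{t-1}z_t\|^2$ and $\mathbb E\|\Pi'_tz'_t\|^2$ are at most $L$. So, with an error that tends to zero in $L^2$ uniformly in $x,y$,
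$$\mu(x,y)\approx\sum_{t=1}^LR_{z_t}(x)\langle e'_t,y\rangle-\sum_{t=1}^L\langle e_t,x\rangle R_{z'_t}(y)+\frac{x^\top(I-\Pi_L)\tilde G(I-\Pi'_L)y}{\sqrt n}.\tag{10}$$

**Step 3: The forecasts settle.** Lemma 5(b), applied at every net point, gives $\|u_t\|^2\approx r^2$ and $\|v_t\|^2\approx s^2$. Also $\|v_t-\Pi'_tv_t\|\le\eta$ and $\|u_t-\Pi_tu_t\|\le\eta$. Therefore
$$\hat sc_t\approx\big(\varepsilon,(\langle e'_j,v_t\rangle)_{j\le t}\big),\qquad\hat rc'_t\approx\big(\varepsilon,(\langle e_j,u_t\rangle)_{j\le t}\big).\tag{11}$$
Pad these vectors with zeros, and apply Lemma 5(c) to all pairs of net points. For $t\ge2$,
$$\|u_t-u_{t-1}\|^2\lesssim\frac{\alpha}{\beta+\varepsilon}\|v_t-v_{t-1}\|^2,\qquad\|v_{t+1}-v_t\|^2\lesssim\frac{\beta}{\alpha+\varepsilon}\|u_t-u_{t-1}\|^2.$$
Thus $\|v_{L+1}-v_L\|^2\lesssim4\vartheta^{L-1}$, and
$$\alpha\|v_{L+1}-v_L\|\lesssim\varepsilon.\tag{12}$$

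**Step 4: What the opponent knows.** Let $x$ be the output of the algorithm, and let $y$ be the output of any opponent of order $T'$. Let $\mathcal F_0$ be the joint record of all forecaster calls. It determines every $u_t,v_t,e_t,e'_t,c_t,c'_t$.

By (9), once $\mathcal F_0$ and $\tilde G$ are known, the opponent can be simulated in two ways:

- Given all the $z'_t$, with order-$T'$ playouts on the $z_t$.
- Given all the $z_t$, with order-$T'$ playouts on the $z'_t$.

An *extension* is a record containing $\mathcal F_0$ and all the $z'_t$, produced from them with fresh coins and order-$T'$ playouts on the $z_t$. Its mutual information with $x$ is at most $\Lambda n$. Choose an extension $\mathcal H$ for which $\lim I(x;\mathcal H)/n$ is within $\delta$ of the supremum. Take its new coins and noise to be independent of everything else.

Let $\mathcal G$ consist of $\mathcal H$, the matrix $\tilde G$ and the opponent's record. By the first simulation, with $\tilde G$ serving as fresh coins, $\mathcal G$ is also an extension. Hence
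$$\lim I(x;\mathcal G\mid\mathcal H)/n\le\delta.\tag{13}$$
For each $c\in N_L$, moreover, $\mathcal G$ is an order-$T'$ record for the field $z(c)$, and it contains the forecast on that field. Apply (2) and Lemma 5(b) for every $c$, and then select $c_L$:
$$\mathbb E[x\mid\mathcal G]\approx u_L,\qquad\mathbb E[R_{z(c_L)}(x)\mid\mathcal G]\approx A.\tag{14}$$

**Step 5: The last term of (10) has negligible expectation.** Conditioning on $\mathcal G$ replaces $(I-\Pi_L)x$ by $b=(I-\Pi_L)\mathbb E[x\mid\mathcal G]$. This vector is short, but it may depend on $\tilde G$. We control the dependence with (13).

Let $\nu$ be the law of $x$ given $\mathcal H$. Let $\mathcal D$ consist of 0 and all vectors $(I-\Pi_L)\mathbb E_{\nu'}x$ that have norm at most $2\eta$ and $\mathrm{KL}(\nu'\|\nu)\le\eta^2n$. By (13), (14) and Markov's inequality, the event $b\notin\mathcal D$ has negligible probability.

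For a standard Gaussian vector $g$ and any $\ell>0$, the variational formula for relative entropy gives
$$\ell\sup_{b_1\in\mathcal D}\langle g,b_1\rangle\le\eta^2n+\ln\Big(1+\mathbb E_\nu e^{\ell\langle g,(I-\Pi_L)x\rangle}\Big).$$
By Jensen's inequality, the expectation over $g$ is at most $\eta^2n+\ln2+\ell^2/2$. Take $\ell=\eta\sqrt n$. For large $n$, the Gaussian width $w(\mathcal D)=\mathbb E_g\sup_{b_1\in\mathcal D}\langle g,b_1\rangle$ is then at most $2\eta\sqrt n$.

Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) states that bounded sets $\mathcal D,\mathcal D'$ satisfy
$$\mathbb E\sup_{b_1\in\mathcal D,\,b_2\in\mathcal D'}b_1^\top\tilde Gb_2\le C\big(w(\mathcal D)\operatorname{rad}(\mathcal D')+w(\mathcal D')\operatorname{rad}(\mathcal D)\big),$$
where $\operatorname{rad}$ is the largest norm in a set and $C$ is absolute. Since $\tilde G$ is independent of $\mathcal H$, we can apply it given $\mathcal H$, with $\mathcal D'=\pm(I-\Pi'_L)\mathcal Y$. The right side is $O(\eta\sqrt n)$, so the event $b\in\mathcal D$ contributes $O(\eta)$.

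The complementary event contributes a negligible amount by Cauchy–Schwarz. Indeed, the maximum over $x,y$ of the absolute value of this term has bounded second moment.

**Step 6: The two sums in (10).** For fixed $c$, the vector $z_t-c_tz(c)$ is independent of a run on $z(c)$, where $c_t$ here denotes a coordinate of $c$. Since the net is finite, $R_{z_t}(x)\approx(c_L)_tR_{z(c_L)}(x)$. Condition on $\mathcal G$ and use (14) and (11):
$$\mathbb E\sum_{t=1}^LR_{z_t}(x)\langle e'_t,y\rangle\approx\alpha\,\mathbb E\langle v_L,y\rangle.\tag{15}$$

In the second sum, conditioning on $\mathcal G$ replaces $x$ by $u_L$. The errors in this replacement and in (11) are bounded and negligible, and they multiply variables with bounded second moments. Hence
$$\mathbb E\sum_{t=1}^L\langle e_t,x\rangle R_{z'_t}(y)\approx\hat r\,\mathbb ER_{z'(c'_L)}(y)-\varepsilon\,\mathbb ER_{z'_0}(y).\tag{16}$$
The last term is $O(\varepsilon)$.

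By the second simulation, for each $c\in N_L$ the output $y$ is an order-$T'$ strategy on $z'(c)$ that continues the procedure producing $\mathcal F_0$. Apply Lemma 5(a) and (b) for *min*, given $\mathcal F_0$, and then select $c'_L$:
$$p'\,\mathbb ER_{z'(c'_L)}(y)-\mathbb E\langle v_{L+1},y\rangle\lesssim p'B-s^2.$$
Multiplying by $\alpha+\varepsilon$ gives
$$\hat r\,\mathbb ER_{z'(c'_L)}(y)\lesssim B\hat r+\alpha\,\mathbb E\langle v_{L+1},y\rangle-\alpha s^2+\varepsilon.\tag{17}$$

Combine (10), Step 5 and (15)–(17):
$$\mathbb E\mu(x,y)\gtrsim\alpha s^2-B\hat r-\alpha\,\mathbb E\|v_{L+1}-v_L\|-O(\varepsilon).$$
Finally, $\alpha s^2=A\hat s-A\varepsilon^2/\hat s\ge A\hat s-A\varepsilon$. By (8) and (12), $\lim\mathbb E\mu(x,y)\ge V-O(\varepsilon)$ once $\eta$ and then $\delta$ are small enough. ∎

### A.3 Proof of Proposition 2

If $\Gamma\ge\Gamma'$, choose $(A,r)$ with $A=\Gamma r$. Then $As-Br\ge rs(\Gamma-\Gamma')$ on $\mathcal P'$. By compactness, $s$ is bounded away from zero. So $V\ge0$, and $V>0$ if $\Gamma>\Gamma'$. Exchanging the players completes the proof. ∎

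### A.4 Proof of Proposition 3

Up to a centered term that does not depend on $x$,
$$R_g(x)=\frac{\sqrt{w_1}}n\sum_iZ_i(x_i)+\sqrt{\frac{w_2}n}\,\zeta(x).$$
The $Z_i$ are independent copies of $Z$, and the $\zeta(x)$ are independent standard Gaussians.

The local MABs use $N$ playouts at uniform macro-arms $x^j$, with replies $R_j$, to form the centered marginal averages
$$\hat Z_i(k)=\frac n{N\sqrt{w_1}}\sum_{j=1}^N\big(K\mathbf 1\{x^j_i=k\}-1\big)R_j.$$
Given $g$, the summands are independent. The conditional mean is $Z_i(k)$ plus a term of second moment $O(nK^{-n})$. Since $\mathbb ER_j^2=O(1/n)$,
$$\mathbb E\|\hat Z_i-Z_i\|^2=O(n/N+nK^{-n}).\tag{18}$$

We show that $\mathcal P$ is the closure of the pairs with $0\le A\le A_\tau(\pi)$ and $r(\pi)\le r\le1$ for some local policy $\pi$.

**Upper bound.** Take any strategy with at most $CT_n$ playouts. Let $\pi_n(z)$ be the average over $i$ of the law of $x_i$ given $Z_i=z$. Let $\pi$ be its weak $L^2$ limit along the ultrafilter. The additive part of the gain is $\sqrt{w_1}\,\mathbb E\langle Z,\pi(Z)\rangle$.

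The values of $\zeta$, in the order in which macro-arms are first queried or output, are independent standard Gaussians. So $\mathbb E\zeta(x)\le\sqrt{2\ln(CT_n+1)}$.

Also, selecting among standard Gaussians with an index of entropy $h$ gives expectation at most $\sqrt{2h}$ (Russo & Zou, 2016). Given $Z_1,\dots,Z_n$, the expected entropy of $x$ is at most $nH(\pi_n)$, by subadditivity and concavity. So $\mathbb E\zeta(x)\le\sqrt{2nH(\pi_n)}$. The functional $H$ is concave and $L^2$-continuous, hence weakly upper semicontinuous. The gain is therefore at most $A_\tau(\pi)$.

For the exposure, approximate $\pi$ in $L^2$ by a Lipschitz simplex-valued map $\tilde\pi$. An observer with record $\mathcal F$ computes $\hat Z$ with $N=C_1n$. It then forms the vector $m$ whose three blocks, corresponding to (3), are $\sqrt{w_0}$, $\sqrt{w_1/n}\,(\tilde\pi(\hat Z_i))_i$ and 0. We have
$$\mathbb E\|\mathbb E[x\mid\mathcal F]\|^2\ge2\mathbb E\langle m,x\rangle-\mathbb E\|m\|^2.$$
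By (18), the limit of the right side approaches $r(\pi)^2$ as $C_1\to\infty$ and then $\tilde\pi\to\pi$. So the exposure is at least $r(\pi)$. If $\mathbb E\langle Z,\pi(Z)\rangle<0$, both bounds also hold with the uniform policy in place of $\pi$.

**Lower bound.** By approximation, assume that $\pi$ has positive entries and is constant on the cells of a finite polyhedral partition. The squared exposure of a strategy is at most $\lim\mathbb E\kappa(x,\tilde x)$, where $x$ and $\tilde x$ are separate runs on the same field.

If $\tau=0$ or $w_2=0$, take $N=C_1n$ and draw each $x_i$ independently from $\pi(\hat Z_i)$. Two runs coincide with vanishing probability. By (18), the gain approaches $A_\tau(\pi)$ and the bound on exposure approaches $r(\pi)$ as $C_1\to\infty$.

Otherwise fix $0<\theta<\min\{\tau,H(\pi)\}$ and take $N=n^8$. Draw $M=\lceil e^{\theta n}\rceil$ proposals from $\bigotimes_i\pi(\hat Z_i)$, and play out each one $n^6$ times. Output the proposal with the largest average after subtracting its estimated additive part. This fits the budget for large $n$.

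With probability $1-o(1)$, the following all hold:

- By (18), $\|\hat Z-Z\|\le n^{-2}$, and $\pi(\hat Z_i)=\pi(Z_i)$ for every $i$.
- Up to a common shift, the values of $\zeta$ at all proposals are estimated to within $O(n^{-2})$.
- The two largest values at distinct proposals differ by more than $1/n$, since this gap has order $(\ln M)^{-1/2}$.

We may therefore analyze the strategy that draws from $\bigotimes_i\pi(Z_i)$ and maximizes $\zeta$ exactly.

By the law of large numbers, a typical draw has probability $e^{-n(H(\pi)+o(1))}$. Since $\theta<H(\pi)$, only $o(M)$ of the $2M$ draws of two runs are repeated, with high probability. The values of $\zeta$ are independent of the draws. Hence, jointly with the $Z_i$, the two winners are within $o(1)$ in total variation of two independent draws. Their values of $\zeta$ are $(1+o(1))\sqrt{2\theta n}$. The exposure is thus at most $r(\pi)$, and the gain is
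$$\sqrt{w_1}\,\mathbb E\langle Z,\pi(Z)\rangle+\sqrt{2w_2\theta}.$$
Now let $\theta$ increase to $\min\{\tau,H(\pi)\}$.

**Conclusion.** The same description holds for $\mathcal P'$. The function $As-Br$ is monotone in each of its nonnegative arguments, so $V=V(\tau,\tau')$.

For the last claim, put $\tilde T_n=\max(n,T_n/n)$. This budget has growth rate $\tau$ and is $o(T_n)$. Apply Theorem 1 to $\tilde T$ and $T'$. The resulting strategy of *max* eventually uses at most $T_n$ playouts, and a sequence of nearly best replies with at most $T'_n$ playouts has order $T'$. So the limit of the lower values is at least $V(\tau,\tau')$. Symmetrically, the limit of the upper values is at most $V(\tau,\tau')$. This holds along every free ultrafilter, so both sequences converge. ∎
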